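\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bP}{\bar{\mathsf{P}}}
\newcommand{\bZ}{\bar{\mathsf{Z}}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Stability Thresholds and Worst-Case Mixing for AMM Price Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An automated market maker (AMM) follows a reference price only to the extent that arbitrage trades are confirmed on chain. Li, Dahmani, and Cai proved that the tracking error is geometrically ergodic, at an unspecified rate, if disturbances have an exponential moment and large gaps are cut by a share $\lambda$ with probability at least $p$. We keep their Markov model, with i.i.d.\ disturbances of positive continuous density, and study the worst execution layer that honors a given correction guarantee. For monotone guarantees, we give a necessary and sufficient condition for all such layers to be geometrically ergodic, and we find the exact range of exponential weights. For symmetric unimodal disturbances, we identify the worst-case total variation distance exactly at every horizon. For proportional correction outside a band of radius $a$ and centered disturbances of finite variance $\sigma^2$, the worst-case relaxation time is $a^2/\sigma^2+1/(\lambda p)$, up to constants that depend only on the disturbance law. For light-tailed disturbances with nonzero mean, it is at least exponential in $a$. The execution layer need not be continuous or monotone. As an application, we prove a mixing bound for Poisson blocks that recent work on block-time design assumes.
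\end{abstract}

\section{Introduction}
\label{sec:intro}

The quote of an AMM changes only when someone trades, so its agreement with the outside market depends on arbitrage. Fees, ordering, and reverted transactions make the correction delivered in a block random, and it can be an irregular function of the gap. A protocol designer will rarely know that function. What can be measured is a guarantee: a gap of a given size is reduced by at least a given amount with at least a given probability. The practical questions are which price shocks such a guarantee can absorb, and how many blocks the pool needs to forget them.

Earlier results answer these questions in part. Li, Dahmani, and Cai \cite{li} introduced the model used here. Their main theorem derives geometric ergodicity from a proportional guarantee and an exponential moment, with no converse and no quantified convergence rate. Other work fixes the arbitrage rule. Stationary laws are studied for Poisson blocks \cite{mmr} and partially active pools \cite{ko}. Lad\'oczki, R\'asonyi, and Tapolcai \cite{lrt} obtain geometric convergence with general jumps when each arbitrage moves the gap to the edge of the fee band. Bundi \cite{bundi} needs a quadratic mixing bound for the chain of \cite{mmr}, which he assumes and checks numerically. In Markov chain theory, sufficient conditions that balance restoring drift against noise tails are well known \cite{mt,dfms,ms}, as are convergence bounds by stochastic domination \cite{lt,deegm}. Closest to our rates is the work of Eberle and Majka \cite{em}. They obtain the same order for Gaussian Euler schemes whose deterministic step is nonexpansive and contracts at long range, and their bound loses an exponential factor when the step can expand distances. A correction guarantee supplies no Lipschitz bound at all, since two nearby gaps may be treated very differently.

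This paper solves the worst-case problem over all execution layers that honor a guarantee, for i.i.d.\ disturbances with a positive continuous density. Theorem~\ref{thm:stab} replaces the main theorem of \cite{li} by a necessary and sufficient condition that also covers sublinear and bounded correction. Theorem~\ref{thm:extremal} shows that, for symmetric unimodal disturbances, the layer that does the least is exactly the slowest to mix. Theorem~\ref{thm:rate} treats proportional guarantees. It gives the worst-case relaxation time within a factor of $13$ for symmetric unimodal disturbances with some finite moment, and within a law-dependent factor for all centered disturbances of finite variance. It also shows that centering cannot be dropped. The proofs borrow reflection and concave test functions from \cite{lr,cw,em}, and direction-dependent covariances and shaped Lyapunov functions from \cite{gmmw,pps}. The main change is that we control how far two uncoupled copies are from the origin, which execution cannot increase, instead of how far they are from each other.

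\section{Closed-Loop Model at Block Scale}
\label{sec:model}

We use the model of \cite{li}. Let $x_n$ and $z_n$ be the reference log-price minus the AMM log-price just before and just after block $n$. If $w_{n+1}$ is the next increment of the reference log-price, then
\begin{equation}
    x_{n+1}=z_n+w_{n+1}.
\end{equation}
A block holds a finite ordered list of transactions $(s,u,\gamma)$, with direction $s=\pm1$, size $u>0$, and residual band $\gamma\in[0,\bar\gamma]$. A transaction that meets the residual error $R$ succeeds if $sR>0$ and $\abs R\ge\gamma+u$, and it then replaces $R$ by $R-su$. Otherwise it reverts. The list carries $x_n$ to $z_n$, and $C_n$ is the total size of its successful transactions.

The following observation describes everything this layer can do.

\begin{proposition}
\label{prop:reduce}
The error $z_n$ lies between $0$ and $x_n$, and $C_n=\abs{x_n}-\abs{z_n}$. Every point between $0$ and $x_n$ is produced by some list.
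\end{proposition}

\begin{IEEEproof}
A successful transaction lowers $\abs R$ by $u\le\abs R$ without crossing zero. The empty list produces $x_n$. Any other such point $z$ is produced by the single transaction $(\sgn x_n,\abs{x_n}-\abs z,0)$.
\end{IEEEproof}

\section{Main Stability Results}
\label{sec:stability}

\subsection{Assumptions}

Three assumptions are in force throughout.

\begin{assumption}[Block-level closure]
Given the past and $x_n=x$, the error $z_n$ has law $\sZ(x,\cdot)$, where $\sZ$ is a fixed measurable kernel supported between $0$ and $x$.
\end{assumption}

\begin{assumption}[Disturbance]
Each $w_{n+1}$ is independent of the history through block $n$ and is a copy of a variable $w$ with a continuous, strictly positive density $f$.
\end{assumption}

A \emph{profile} is a function $c\not\equiv0$ on $[0,\infty)$ such that $c(0)=0$ and both $c(r)$ and $\phi(r)\coloneqq r-c(r)$ are nondecreasing. Both are then $1$-Lipschitz. Put $c_\infty\coloneqq\sup c\in(0,\infty]$, and extend $\phi$ to an odd function.

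\begin{assumption}[Correction guarantee]
There are a profile $c$ and $p\in(0,1]$ such that, for all $x$,
\begin{equation}
    \Prob\bigl(C_n\ge c(\abs x)\mid x_n=x\bigr)\ge p.
    \label{eq:guarantee}
\end{equation}
\end{assumption}

For fixed $f$, let $\cL(c,p)$ be the class of closed loops that satisfy these assumptions. With $\sW g(z)\coloneqq\E g(z+w)$, the transition operator of $\{x_n\}$ is $\sP=\sZ\sW$. Taking $\sZ_1$ to be the law of $z_n$ conditioned on the event in \eqref{eq:guarantee}, we can write
\begin{equation}
    \sZ=p\sZ_1+(1-p)\sZ_0,
    \label{eq:split}
\end{equation}
where $\abs z\le\phi(\abs x)$ under $\sZ_1(x,\cdot)$ and $\abs z\le\abs x$ under $\sZ_0(x,\cdot)$.

The \emph{minimal loop} delivers $C_n=\xi_nc(\abs{x_n})$, where the $\xi_n$ are i.i.d.\ Bernoulli$(p)$ and independent of the disturbances. Its operators are
\[
    \bZ g=(1-p)g+p\,g\circ\phi,\qquad \bP=\bZ\sW.
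\]

\begin{remark}
\label{rem:source}
The correction condition of \cite{li} asks that $C_n\ge\lambda(\abs{x_n}-\bar\gamma)$ with probability at least $p$ whenever $\abs{x_n}\ge x_\star$, where $x_\star>\bar\gamma$ and $\lambda\in(0,1]$. It implies \eqref{eq:guarantee} for the \emph{proportional profile}
\begin{equation}
    c(r)=\lambda(r-a)_+
    \label{eq:prop}
\end{equation}
with $a=x_\star$, and it is implied by \eqref{eq:guarantee} with $a=\bar\gamma$. Our upper bounds therefore apply to the class of \cite{li} with $a=x_\star$, and our lower bounds with $a=\bar\gamma$.
\end{remark}

\subsection{Markov Properties}

We write $\|\cdot\|$ for total variation distance, normalized to lie in $[0,1]$. A loop is \emph{geometrically ergodic} if it has an invariant law $\mu$ and, for some $\rho<1$, $\|\sP^n(x,\cdot)-\mu\|=O(\rho^n)$ for every $x$. The next fact is \cite[Prop.~3]{li}, whose proof uses no moment of $w$.

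\begin{proposition}
Every loop is Lebesgue irreducible and aperiodic, and compact intervals are small.
\end{proposition}

\begin{IEEEproof}
For $\abs x\le R$, the density of $\sP(x,\cdot)$ at $y$ is at least $\min_{\abs z\le R}f(y-z)>0$.
\end{IEEEproof}

We use two standard facts about such chains \cite[Chs.~14--16]{mt}. First, suppose a finite function $V\ge1$ satisfies
\begin{equation}
    \sP V(x)\le\rho V(x)+B\,\1\{\abs x\le R\}
    \label{eq:drift}
\end{equation}
with $\rho<1$ and $B,R<\infty$. Then the chain is positive Harris recurrent, $\mu(V)<\infty$, and convergence is geometric in the norm weighted by $V$. Second, suppose the chain is geometrically ergodic, and let $\tau$ be the first time $n\ge1$ at which it visits a given set of positive Lebesgue measure. Then
\begin{equation}
    \E_x\kappa^{\tau}<\infty\quad\text{for some $x$ and some $\kappa>1$.}
    \label{eq:return}
\end{equation}

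\subsection{Stability Theorem}

The right measure of a shock is the number of guaranteed corrections needed to remove it. Fix $r_0$ with $c(r_0)>0$, write $\phi^k$ for the $k$th iterate of $\phi$, and set
\[
    N(r)\coloneqq\min\{k\ge0:\phi^k(r)\le r_0\},\qquad r\ge0.
\]
Each iteration above $r_0$ removes at least $c(r_0)$. Hence $N$ is finite and nondecreasing, and
\begin{equation}
    N(r+s)\le N(r)+\lceil s/c(r_0)\rceil.
    \label{eq:Nshift}
\end{equation}
Another choice of $r_0$ changes $N$ by a bounded amount. The drift argument needs a continuous version of $N$.

\begin{proposition}
\label{prop:clock}
For each $R\ge r_0$ there is a nondecreasing $T\ge0$ on $[0,\infty)$ such that $T-N$ is bounded, $T(\phi(r))=T(r)-1$ for $r\ge R$, and $T(r+s)-T(r)\le\Delta_R(s)$ for all $r,s\ge0$, where
\[
    \Delta_R(s)\coloneqq\min\bigl\{s/c(R),\ N(s)+r_0/c(r_0)\bigr\}.
\]
\end{proposition}

\begin{IEEEproof}
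Let $\chi(r)=\min\{1,(r-\phi(R))_+/c(R)\}$ and $T=\sum_{k\ge0}\chi\circ\phi^k$. The sum is locally finite, so $T$ is continuous and nondecreasing. The identity $T=\chi+T\circ\phi$ gives the second claim. On the interval of points that first enter $[0,R]$ after exactly $k$ iterations, we have $T=k+\chi\circ\phi^k$ and $k\le N\le k+N(R)$. Thus $T-N$ is bounded and $T$ is $1/c(R)$-Lipschitz.

Since $c$ is nondecreasing, $\phi(r+s)\le r+\phi(s)$, and by induction $\phi^k(r+s)\le r+\phi^k(s)$. Applying $T\le1+T\circ\phi$ a total of $N(s)$ times gives
\[
    T(r+s)\le N(s)+T(r+r_0).
\]
The Lipschitz bound and $c(R)\ge c(r_0)$ finish the proof.
\end{IEEEproof}

Put $M_\alpha\coloneqq\max\{\E e^{\alpha w},\E e^{-\alpha w}\}$, and read $e^{-\infty}$ as $0$.

\begin{theorem}[Exact thresholds]
\label{thm:stab}
(a) The following are equivalent.
\begin{itemize}
\item[(i)] Every loop in $\cL(c,p)$ is geometrically ergodic.
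\item[(ii)] The minimal loop is geometrically ergodic.
\item[(iii)] $\E e^{\theta N(\abs w)}<\infty$ for some $\theta>0$, and, if $c_\infty<\infty$, also $pc_\infty>\abs{\E w}$.
\end{itemize}
If $c_\infty=\infty$ and $\theta$ is as in (iii), convergence is geometric in the norm weighted by $e^{\theta N(\abs x)}$.

(b) Let $\alpha>0$. Every loop in $\cL(c,p)$ satisfies \eqref{eq:drift} with $V(x)=e^{\alpha\abs x}$ if and only if $M_\alpha<\infty$ and
\begin{equation}
    \bigl(1-p+pe^{-\alpha c_\infty}\bigr)M_\alpha<1.
    \label{eq:alpha}
\end{equation}
Otherwise the minimal loop has no invariant law that integrates $e^{\alpha\abs x}$.
\end{theorem}

\begin{IEEEproof}
We start with (b). If $0\le z\le x$, then $e^{\alpha\abs{z+w}}\le e^{\alpha z}e^{\alpha w}+e^{-\alpha w}$. This inequality, its mirror image, and \eqref{eq:split} give
\[
    \sP V(x)\le M_\alpha\bigl(1-p+pe^{-\alpha c(\abs x)}\bigr)V(x)+M_\alpha.
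\]
Letting $\abs x\to\infty$ shows that \eqref{eq:alpha} implies \eqref{eq:drift}.

Conversely, suppose the minimal loop is stationary with $\E e^{\alpha\abs{x_0}}<\infty$. Then $\E e^{\alpha x_0}=\E e^{\alpha z_0}\,\E e^{\alpha w}$, so $\E e^{\alpha w}$ is finite. We have $e^{\alpha\phi(x)}\ge e^{-\alpha c_\infty}e^{\alpha x}$, with strict inequality for $x<0$. Since $\Prob(x_0<0)>0$,
\[
    \E e^{\alpha z_0}>\bigl(1-p+pe^{-\alpha c_\infty}\bigr)\E e^{\alpha x_0}.
\]
Together with the mirrored argument, this yields \eqref{eq:alpha}.

Next we show that (iii) implies (i). If $c_\infty<\infty$, then $N(r)\ge(r-r_0)/c_\infty$, so $w$ has an exponential moment. The left side of \eqref{eq:alpha} is then $1-\alpha(pc_\infty-\abs{\E w})+o(\alpha)$, and (b) applies for small $\alpha$. If $c_\infty=\infty$, take $V(x)=e^{\theta T(\abs x)}$ with $T$ from Proposition~\ref{prop:clock}, and put $L_R=\E e^{\theta\Delta_R(\abs w)}$. Then $\sP V\le L_RV$ everywhere, and
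\[
    \sP V(x)\le L_R\bigl(1-p+pe^{-\theta}\bigr)V(x),\qquad\abs x\ge R.
\]
By (iii) and dominated convergence, $L_R\to1$ as $R\to\infty$. So \eqref{eq:drift} holds for large $R$, with $V$ comparable to $e^{\theta N(\abs x)}$.

Clearly (i) implies (ii). Assume (ii), and take $x$ and $\kappa$ from \eqref{eq:return} for the set $[-r_0,r_0]$. Choose $K$ with $q\coloneqq\Prob(\abs w\le K)>1/\kappa$, and let $m=1+\lceil K/c(r_0)\rceil$. In the minimal loop, $\abs{w_{k+1}}\le K$ implies $\phi(\abs{x_k})\le\abs{x_{k+1}}+K$. By \eqref{eq:Nshift}, it then implies
\[
    N(\abs{x_k})\le1+N(\phi(\abs{x_k}))\le m+N(\abs{x_{k+1}}).
\]
Put $j=\lfloor N(\abs{x_1})/m\rfloor$. Given $x_1$, the next $j$ disturbances all lie in $[-K,K]$ with probability $q^j$. In that case $\tau>j$, because $N(\abs{x_\tau})=0$. Hence $\E_x(\kappa q)^j\le\E_x\kappa^\tau<\infty$. Since $\abs{w_1}\le\abs{x_1}+\abs x$, \eqref{eq:Nshift} gives the moment condition with $\theta=m^{-1}\log(\kappa q)$.

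Finally, suppose also that $c_\infty<\infty$, so that $w$ is integrable. We have $x_{k+1}\ge x_1+S_k$, where $S_k=\sum_{i=1}^k(w_{i+1}-\xi_ic_\infty)$. Let $\tau'$ be the first $k$ with $S_k<0$. It is independent of $x_1$, and $\tau>\tau'$ on the event $\{x_1>r_0\}$, which has positive probability. Thus $\E\tau'<\infty$, and Wald's identity gives
\[
    (\E w-pc_\infty)\,\E\tau'=\E S_{\tau'}<0.
\]
The mirrored argument gives $-\E w<pc_\infty$.
\end{IEEEproof}

The theorem matches each level of arbitrage capacity with the shocks it can absorb. A bounded profile requires an exponential moment. If $c(r)$ is asymptotic to a multiple of $r^\beta$ with $0<\beta<1$, then $N(r)$ has order $r^{1-\beta}$, and the requirement is $\E e^{\theta\abs w^{1-\beta}}<\infty$ for some $\theta>0$. Sufficient conditions of this power-law type are known for autoregressions \cite{dfms,ms}. The theorem covers every profile and adds the converse.

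\subsection{The Slowest Loop}

We now turn to the speed of convergence, measured by
\[
    d_n(x,y)\coloneqq\|\sP^n(x,\cdot)-\sP^n(y,\cdot)\|.
\]
Call $f$ \emph{symmetric unimodal} if it is even and nonincreasing on $[0,\infty)$. In that case $f_r(s)\coloneqq f(s-r)-f(s+r)\ge0$ for $r,s\ge0$. The operator
\[
    \sW_+h(r)\coloneqq\int_0^\infty h(s)f_r(s)\,ds
\]
then preserves order, and it agrees with $\sW$ on $[0,\infty)$ for bounded odd $h$. Let $D_n\coloneqq\bP^n\sgn$, so that $D_{n+1}=\bZ\sW_+D_n$ on $[0,\infty)$.

\begin{theorem}[Exact worst case]
\label{thm:extremal}
Let $f$ be symmetric unimodal. For all $n\ge1$ and $r\ge0$,
\begin{equation}
    \max_{\cL(c,p)}\ \max_{\abs x,\abs y\le r}d_n(x,y)=D_n(r).
\end{equation}
The maximum is attained by the minimal loop at $(r,-r)$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal H$ be the set of bounded, odd, nondecreasing functions. Both $\sW$ and $\bZ$ map $\mathcal H$ into itself. Say that $h\in\mathcal H$ \emph{controls} a bounded measurable $g$ if
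\[
    \abs{g(x)-g(y)}\le2h(\abs x\vee\abs y)\quad\text{for all }x,y.
\]
We show that control survives both halves of a block.

For the disturbance, write two points as $m\pm v$ with $v\ge0$, and set $\hat h(s)=\sgn(s)\,h(\abs m+\abs s)$. Then $\hat h(s)\le h(\abs m+s)$ for all $s$, because $\hat h(s)=h(-\abs m+s)$ when $s<0$. If $h$ controls $g$, reflection about $m$ gives
\begin{align*}
    &\abs{\sW g(m+v)-\sW g(m-v)}\\
    &\quad=\Bigl|\int_0^\infty\bigl(g(m+s)-g(m-s)\bigr)f_v(s)\,ds\Bigr|\\
    &\quad\le2\,\sW\hat h(v)\le2\,\sW h(\abs m+v).
\end{align*}
Since $\abs m+v=\abs{m+v}\vee\abs{m-v}$, the function $\sW h$ controls $\sW g$.

For execution, suppose $h$ controls $g$ and let $r=\abs x\vee\abs y$. Comparing the two terms of \eqref{eq:split} separately gives
\[
    \abs{\sZ g(x)-\sZ g(y)}\le2ph(\phi(r))+2(1-p)h(r).
\]
So $\bZ h$ controls $\sZ g$.

The function $\sgn$ controls every $g$ with $\abs g\le1$. By induction, $D_n$ controls $\sP^ng$. Taking the supremum over $g$ gives $d_n(x,y)\le D_n(\abs x\vee\abs y)$. For the minimal loop, the choice $g=\sgn$ shows that $d_n(r,-r)\ge D_n(r)$.
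\end{IEEEproof}

Thus correction beyond the guarantee, however erratic, never slows worst-case mixing under these disturbances. The proof also applies if $\sZ$ changes from block to block, or if trades overshoot, provided the bounds on $\abs z$ in \eqref{eq:split} hold.

\subsection{Relaxation Time}

For the proportional profile \eqref{eq:prop}, define the rate of a loop and the worst-case relaxation time by
\begin{align*}
    \rho(\sP)&\coloneqq\sup_{x,y}\limsup_{n\to\infty}d_n(x,y)^{1/n},\\
    t_\star&\coloneqq\sup_{\cL(c,p)}\bigl(1-\rho(\sP)\bigr)^{-1}.
\end{align*}
Reflection is unavailable for skewed disturbances. The next proposition replaces it. The idea is to correlate the disturbances of two copies positively when their gaps have the same sign, and negatively otherwise. We write $X=(x,y)$, with Euclidean norm $\abs X$.

\begin{proposition}
\label{prop:plane}
Let $\E w=0$ and $\E w^2=1$. There are constants $\alpha\in(0,1)$, $\delta>0$, $A\ge1+\delta$ and a function $G$ with $0\le G(X)\le\abs X$, all depending only on $f$, with the following properties.

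(a) $G$ is a symmetric function of $\abs x$ and $\abs y$, nondecreasing in each. If $\abs x\ge\abs y$ and $\lambda\in(0,1]$, then
\[
    G\bigl((1-\lambda/2)x,y\bigr)\le e^{-\lambda/15}G(x,y).
\]

(b) Let $H(X)=(A+G(X)^\alpha)\1\{x\ne y\}$. For each $X$ there is a random pair $\mathbf w$, with both marginals $f$ and with law measurable in $X$, such that
\begin{equation}
    \E H(X+\mathbf w)\le A+G(X)^\alpha-\delta\bigl(1+G(X)\bigr)^{\alpha-2}.
    \label{eq:plane}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $F$ be the distribution function of $w$, and let $\zeta$ be uniform on $(0,1)$. Since $F^{-1}$ is strictly increasing, the pair $(F^{-1}(\zeta),F^{-1}(1-\zeta))$ has correlation $-\epsilon$ for some $\epsilon\in(0,1]$. Mixing it with $(w,w)$ gives any correlation in $[-\epsilon,1]$. Set $G(0)=0$ and, for $X\ne0$,
\[
    u(X)=xy/\abs X^2,\qquad G(X)=\abs X\,e^{-\epsilon u(X)^2/6}.
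\]

We have $x\,\partial_x(u^2)\le2u^2\le2x^2/\abs X^2$, and therefore $x\,\partial_x\log G\ge\frac23x^2/\abs X^2$. This proves monotonicity. If $\abs x\ge\abs y$, the lower bound is at least $2/15$ along the segment from $(x/2,y)$ to $(x,y)$. Integrating and using $\log(1-\lambda/2)\le-\lambda/2$ proves (a).

For (b), first let $\abs X$ be large, and give $\mathbf w$ the correlation $\epsilon u(X)$. The associated second-order operator is $\mathcal A=\Delta+2\epsilon u\,\partial_x\partial_y$, where $\Delta$ is the Laplacian. On the unit circle,
\begin{align*}
    \Delta\log\abs X&=0, & \partial_x\partial_y\log\abs X&=-2u,\\
    \Delta(u^2)&=2-16u^2, & \partial_x\partial_y(u^2)&=24u^3-4u.
\end{align*}
Hence $\mathcal A(u^2)\ge2-24u^2$ there, and
\[
    \mathcal A\log G\le-4\epsilon u^2-\tfrac{\epsilon}{6}(2-24u^2)=-\epsilon/3.
\]
For $U=G^\alpha$, we have $\mathcal AU=\alpha U(\mathcal A\log G+O(\alpha))$ uniformly on the circle. Fix $\alpha\in(0,1)$ and $\delta>0$ so that $\mathcal AU\le-4\delta$ there.

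At a unit vector, the second-order Taylor remainder of $U$ with increment $v$ is $O(\abs v^3\wedge\abs v^2)$, uniformly. This follows from smoothness when $\abs v\le1/2$, and from $U(X)\le1+\abs X$ otherwise. Also,
\[
    \E\Bigl[\frac{\abs{\mathbf w}^3}{\abs X}\wedge\abs{\mathbf w}^2\Bigr]\le16\,\E\Bigl[\frac{\abs w^3}{\abs X}\wedge w^2\Bigr]\longrightarrow0
\]
as $\abs X\to\infty$. Since $U$ is homogeneous of degree $\alpha$ and $\E\mathbf w=0$,
\[
    \E U(X+\mathbf w)\le U(X)-\bigl(2\delta-o(1)\bigr)\abs X^{\alpha-2}.
\]
Because $\abs X\le e^{1/24}G(X)$ and $H\le A+U$, there is $R_0$ such that \eqref{eq:plane} holds for $\abs X\ge R_0$.

For $\abs X<R_0$, use the maximal coupling of $f(\cdot-x)$ and $f(\cdot-y)$. Since $f$ is positive and continuous, the coordinates meet with probability at least some $\delta_0>0$. Moreover $\E U(X+\mathbf w)\le R_0+3$. With $A=(R_0+3+\delta)/\delta_0$, we get $\E H(X+\mathbf w)\le A-\delta$, which implies \eqref{eq:plane}.
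\end{IEEEproof}

The explicit bounds below use, for $0<b\le\ell$,
\[
    \nu(\ell,b)\coloneqq1-\E\cos\frac{\pi(\abs w\wedge b)}{2\ell}.
\]

\begin{theorem}[Worst-case relaxation time]
\label{thm:rate}
Let $c(r)=\lambda(r-a)_+$ with $a>0$ and $\lambda\in(0,1]$.

(a) Let $f$ be symmetric unimodal. For $b>0$, put
\[
    t_b\coloneqq\frac1{\nu(a+2b,b)}+\frac{\pi(a+b)}{2b\lambda p}.
\]
Every loop in $\cL(c,p)$ satisfies, for $n\ge1$,
\begin{equation}
    d_n(x,y)\le2f(0)\,t_b\,(\abs x\vee\abs y)\,(1-1/t_b)^{n-1}.
    \label{eq:explicit}
\end{equation}
If $\E\abs w^s<\infty$ for some $s>0$, then
\begin{equation}
    \frac1{\nu(a,a)}\vee\frac1{\lambda p}\le t_\star\le\frac9{\nu(a,a)}+\frac\pi{\lambda p}.
    \label{eq:twosided}
\end{equation}
If $\sigma^2=\E w^2<\infty$, then $t_\star\sim8a^2/(\pi^2\sigma^2)$ as $a\to\infty$ with $f,\lambda,p$ fixed.

(b) Let $\E w=0$ and $\sigma^2=\E w^2<\infty$, with no condition on the shape of $f$. Put $\hat t\coloneqq a^2/\sigma^2+1/(\lambda p)$. There is $K>1$, depending only on $f$, such that $\hat t/K\le t_\star\le K\hat t$ and every loop in $\cL(c,p)$ satisfies
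\begin{equation}
    d_n(x,y)\le K(1+\abs x+\abs y)\bigl(1-1/(K\hat t\,)\bigr)^n.
    \label{eq:general}
\end{equation}

(c) Let $\E w\ne0$ and $M_\alpha<\infty$ for some $\alpha>0$. There are $\theta,a_0>0$, depending only on $f$, such that $t_\star\ge e^{\theta a}$ for all $a\ge a_0$ and all $\lambda,p$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the lower bound $1/(\lambda p)$.} Suppose $\E\abs w^s<\infty$, where we may take $s\le1$. Run two copies of the minimal loop from $x_0=0$ and $x_0'=1$, with the same $\xi_k$ and $w_k$. The slope of $\phi$ is at least $1-\lambda$, so $x_n'-x_n\ge\prod_{k<n}(1-\lambda\xi_k)$. Both copies are bounded in absolute value by $Y_n=1+\sum_{k\le n}\abs{w_k}$. By independence,
\begin{align*}
    \pi\,d_n(0,1)&\ge\E[\arctan x_n'-\arctan x_n]\\
    &\ge(1-\lambda p)^n\,\E\bigl[(1+Y_n^2)^{-1}\bigr].
\end{align*}
Since $\E Y_n^s\le1+n\E\abs w^s$, Markov's inequality shows that the last expectation decays at most polynomially. Hence $t_\star\ge1/(\lambda p)$.

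\emph{Step 2: part (a).} For $\ell>0$, let $\omega=\pi/(2\ell)$, and let $\psi$ be the odd function equal to $\omega^{-1}\sin(\omega(r\wedge\ell))$ for $r\ge0$. For $r,s\ge0$, put
\[
    \Psi(r,s)=\tfrac12\bigl(\psi(r+s)+\psi(r-s)\bigr),
\]
so that $\sW\psi(r)=\E\Psi(r,\abs w)$. The function $\Psi$ is nondecreasing in $r$. It is nonincreasing in $s$, because $\psi'$ is even and nonincreasing on $[0,\infty)$. It equals $\psi(r)\cos\omega s$ when $r+s\le\ell$.

Take $\ell=a+2b$ and $\nu=\nu(\ell,b)$. These properties give $\sW\psi\le\psi$ on $[0,\infty)$ and $\sW\psi\le(1-\nu)\psi$ on $[0,a+b]$. Also, $\sW_+$ fixes the identity function, since by symmetry
\[
    \int_0^\infty sf_r(s)\,ds=\int_0^\infty\Prob(\abs{w-t}<r)\,dt=r.
\]
Let $\beta=\lambda pb/(a+b)$, $\epsilon=\nu/\beta$, and $h(r)=\psi(r)+\epsilon r$. Then $\nu t_b=1+\pi\epsilon/2$, and $\sW_+h$ is nondecreasing and at most $h$. For $r\le a+b$, we use $r\le\frac\pi2\psi(r)$ to get
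\[
    \bZ\sW_+h\le\sW_+h\le h-\nu\psi\le(1-1/t_b)h.
\]
For $r\ge a+b$, we use $pc(r)\ge\beta r$ and $h(r)\le(1+\epsilon)r$ to get
\[
    \bZ\sW_+h\le\bZ h\le h-\nu r\le(1-1/t_b)h.
\]
Finally, $D_1(r)\le\Prob(\abs w<r)\le2f(0)h(r)/\epsilon$, and $h(r)/\epsilon\le(1+\beta/\nu)r\le t_br$. Iteration and Theorem~\ref{thm:extremal} prove \eqref{eq:explicit}. The choice $b=a$ gives the upper bound in \eqref{eq:twosided}, because $1-\cos3v\le9(1-\cos v)$.

For the lower bound, take $\ell=a$, so that $\bZ\psi=\psi$. Since $\psi(v)\ge\omega^{-1}\sin\omega v$ for $v\ge-a$, we have $\Psi(r,s)\ge\psi(r)\cos\omega s$ for $r,s\le a$. Monotonicity in $r$ extends this to $r>a$, and it gives $\Psi(r,s)\ge\Psi(0,s)=0$ for $s>a$. Thus $\bP\psi\ge(1-\nu(a,a))\psi$ on $[0,\infty)$, and $D_n\ge(1-\nu(a,a))^n\omega\psi$ there. With Step~1, this proves \eqref{eq:twosided}.

If $\sigma^2<\infty$, take $b=\sqrt a$. By dominated convergence, both $\nu(a,a)$ and $\nu(a+2b,b)$ are asymptotic to $\pi^2\sigma^2/(8a^2)$. The second term of $t_b$ is $O(\sqrt a)$, so the asymptotic formula follows.

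\emph{Step 3: the upper bound in (b).} Rescale so that $\sigma=1$. We couple two copies of an arbitrary loop. Equal copies move together. Unequal copies use one common coin to choose the term in \eqref{eq:split}, and then receive the disturbances that Proposition~\ref{prop:plane} assigns to their post-execution pair.

Let $x\ne y$ and $g=G(x,y)$. Execution cannot increase $G$, and the right side of \eqref{eq:plane} is increasing in $G$. So one block lowers $H$ by at least $\delta(1+g)^{\alpha-2}$ in expectation. Since $H\le(A+1)(1+g)^\alpha$, the relative decrease for $g\le1+3a$ is at least
\[
    \frac{\delta}{(A+1)(2+3a)^2}.
\]
If $g>1+3a$, the larger coordinate, say $x$, has $\abs x\ge2a$, so $\phi(\abs x)\le(1-\lambda/2)\abs x$. With probability $p$, execution then lowers $G$ to at most $e^{-\lambda/15}g$. Since now $H\le(A+1)g^\alpha$, the relative decrease is at least
\[
    \frac{p(1-e^{-\alpha\lambda/15})}{A+1}\ge\frac{\alpha\lambda p}{30(A+1)}.
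\]
As $\hat t\ge1$, both quantities exceed $1/(K\hat t\,)$ for a suitable $K$. Now \eqref{eq:general} follows from $\1\{x\ne y\}\le H(X)\le A+1+\abs X$.

\emph{Step 4: the lower bound in (b).} By Step~1, it suffices to show $t_\star\ge a^2/K$ for large $a$. Run the ordered copies of Step~1 from $0$ and $a/2$. Let $S_k=w_1+\dots+w_k$ and $E_n=\{\max_{k\le n}\abs{S_k}\le a/2\}$. On $E_n$ neither copy is corrected, so the arctangent test gives
\[
    \pi\,d_n(0,a/2)\ge\frac{a}{2(1+a^2)}\,\Prob(E_n).
\]
Let $m=\lceil a^2\rceil$. By Donsker's theorem, there is $q\in(0,1)$ such that, for all large $a$, each of the two events $\{\max_{k\le m}\abs{S_k}\le a/4,\ \pm S_m\ge0\}$ has probability at least $q$. In each run of $m$ steps, require of the increments the event whose sign opposes the current value of the walk. The walk then stays in $[-a/2,a/2]$ and ends each run in $[-a/4,a/4]$. Hence $\Prob(E_{jm})\ge q^j$, and $1-\rho(\bP)\le a^{-2}\log(1/q)$.

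\emph{Step 5: part (c).} By reflection, assume $\E w>0$. Choose $\vartheta>0$ with $\E e^{-\vartheta w}<1$ and $\E e^{\vartheta w}\le2$. Consider the deterministic rule
\[
    z=0\ \text{ if }x\le a/2,\qquad z=x\wedge a\ \text{ if }x>a/2.
\]
It satisfies \eqref{eq:guarantee} for all $\lambda,p$. It is nondecreasing, so copies $x_n,x_n'$ started at $0$ and $a$ with common disturbances stay ordered. For $1\le j\le n$, define
\begin{align*}
    B_0&=\{w_k\le a/2\text{ for all }k\le n\},\\
    B_j&=\{w_j+\dots+w_k>-a/2\text{ for all }j\le k\le n\}.
\end{align*}
On $\bigcap_{j=0}^nB_j$, induction gives $x_k=w_k\le a/2$ and $x_k'=a+\min_{j\le k}(w_j+\dots+w_k)>a/2$ for $1\le k\le n$. Testing with the set $(a/2,\infty)$ gives $d_n(0,a)\ge\Prob(\bigcap_{j=0}^nB_j)$.

Markov's inequality gives $\Prob(B_0)\ge(1-2e^{-\vartheta a/2})^n$ for large $a$. Given $B_0$, the disturbances remain i.i.d., and $\E[e^{-\vartheta w}\mid w\le a/2]\le1$ for large $a$. The maximal inequality for nonnegative supermartingales then gives $\Prob(B_j\mid B_0)\ge1-e^{-\vartheta a/2}$. The events $B_1,\dots,B_n$ are increasing in independent variables. By Harris's inequality, the conditional probability of their intersection is at least the product of their conditional probabilities. Therefore $\rho(\sP)\ge1-3e^{-\vartheta a/2}$, and (c) holds with $\theta=\vartheta/4$.
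\end{IEEEproof}

The two terms of $\hat t$ have separate causes. The term $1/(\lambda p)$ is the time arbitrage needs to shrink a large gap by a constant factor. The term $a^2/\sigma^2$ is the time the reference price needs to cross the region where nothing is guaranteed. With a trend, execution can trap the gap at either of two locations, which is the mechanism behind (c).

If $\E\abs w<\infty$, Theorem~\ref{thm:stab}(a), applied with $\lambda$ replaced by $\lambda/2$, shows that $\mu$ exists and has a finite mean. Integrating \eqref{eq:explicit} or \eqref{eq:general} over $y$ with respect to $\mu$ then gives convergence to equilibrium at the same rates.

\subsection{Two Corollaries}

We first return to the setting of \cite{li}.

\begin{corollary}[Proportional correction]
\label{cor:source}
Fix $f$ and the parameters $\bar\gamma,x_\star,\lambda,p$, and consider all loops that satisfy the correction condition of \cite{li}. If $\lambda<1$, they are all geometrically ergodic if and only if $\E\abs w^s<\infty$ for some $s>0$. If $\lambda=1$, no moment is needed. They all satisfy \eqref{eq:drift} with $V(x)=e^{\alpha\abs x}$ if and only if $M_\alpha<\infty$ and $(1-p)M_\alpha<1$.
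\end{corollary}

\begin{IEEEproof}
For \eqref{eq:prop} with $\lambda<1$, we have $N(r)=\log r/\abs{\log(1-\lambda)}+O(1)$ as $r\to\infty$. For $\lambda=1$, we have $N\le1$. The conditions of Theorem~\ref{thm:stab} therefore do not depend on $a$, and Remark~\ref{rem:source} applies.
\end{IEEEproof}

A driftless Brownian log-price observed at Poisson block times has Laplace increments. In this case the worst-case rate solves a scalar equation.

\begin{corollary}[Poisson blocks]
\label{cor:poisson}
Let $f(v)=e^{-\abs v/s}/(2s)$, $c(r)=(r-a)_+$, and $\eta=a/s>0$. Then $t_\star=1+k^{-2}$, where $k$ is the unique root in $(0,\pi/(2\eta))$ of
\begin{equation}
    \frac{k^2}{1+k^2}=p\cos^2(k\eta).
    \label{eq:root}
\end{equation}
If $p=1$, there is $n\le(1+\eta)^2$ such that every loop in $\cL(c,1)$ has $d_n(x,y)\le1/2$ for all $x,y\in[-a,a]$.
\end{corollary}

\begin{IEEEproof}
Rescale so that $s=1$ and $a=\eta$. Integration by parts gives $\sW(h-h'')=h$ whenever $h$ is $C^1$ and piecewise $C^2$, with $h,h',h''$ bounded.

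The left side of \eqref{eq:root} increases from zero and the right side decreases to zero, so there is exactly one root. Put $q=k\tan(k\eta)$, so that $k^2+q^2=p(1+k^2)$. Let $h$ be odd, with $h(r)=\sin kr$ on $[0,\eta]$ and
\[
    h(r)=h(\eta)\Bigl(1+\frac{k^2}{q^2}\bigl(1-e^{-q(r-\eta)}\bigr)\Bigr),\quad r>\eta.
\]
Then $h$ is $C^1$ and $h-h''=(1+k^2)\bZ h$. Hence $g=\bZ h$ satisfies $\bP g=g/(1+k^2)$. On $[0,\infty)$, both $g$ and $D_1$ are bounded above and below by positive multiples of $r\wedge1$. So $D_n(r)^{1/n}\to1/(1+k^2)$ for $r>0$, and Theorem~\ref{thm:extremal} gives $t_\star$.

For $p=1$, let $h$ instead be odd, with $h(r)=(1+\eta)r-r^2/2$ on $[0,\eta]$ and $h(r)=h(\eta)+1-e^{\eta-r}$ for $r>\eta$. Then $h$ is $C^1$ and $h-h''=\sgn+\bZ h$. Hence $g=\bZ h$ satisfies $g=D_1+\bP g$, and $g\ge D_1+\dots+D_n$ on $[0,\infty)$. By Theorem~\ref{thm:extremal}, $D_n(\eta)$ is a total variation distance between two laws of one chain, so it is nonincreasing in $n$. Thus $nD_n(\eta)\le\eta+\eta^2/2$. Take $n=\lceil2\eta+\eta^2\rceil$ and apply Theorem~\ref{thm:extremal} again.
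\end{IEEEproof}

For $p=1$, the minimal loop is the model of \cite{mmr} at block times. Passing from $x_n$ to $z_n$ cannot increase total variation, and $(1+\eta)^2\le2(1+\eta^2)$. The corollary therefore proves, for every $\eta>0$, the mixing condition $n_*\le2(1+\eta^2)$ on the post-block chain that is assumed in \cite[Prop.~1, eq.~(13)]{bundi}.

\section{Calibration}
\label{sec:calibration}

We use no new data. The Ethereum estimates reported in \cite{li} are $\lambda=0.50$ and $p=0.729$. For illustration, we treat them as a guarantee and take centered Gaussian disturbances of variance $\sigma^2$.

By Corollary~\ref{cor:source}, the weight $e^{\alpha\abs x}$ is valid for the whole class exactly when $\alpha\sigma<\sqrt{2\log(1/0.271)}\approx1.62$. The proof in \cite{li} requires $(1-p)\E e^{\alpha\abs w}<1$, which stops near $\alpha\sigma=1.21$.

Now take the illustrative radius $a=10\sigma$. Theorem~\ref{thm:rate}(a) with $b=2\sigma$ gives
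\[
    81<t_\star<200\quad\text{blocks}.
\]
By comparison, the one-step laws of the minimal loop from $a$ and $-a$ overlap in mass about $1.5\times10^{-23}$. No one-step minorization on $[-a,a]$ can have a larger constant, so that route gives no usable rate here.

\section{Conclusion}

For Markov execution and i.i.d.\ disturbances with a positive continuous density, a monotone correction guarantee forces geometric ergodicity exactly when the minimal loop is geometrically ergodic. This happens when the number of corrections needed to remove one shock has an exponential moment and, for bounded profiles, the guaranteed mean capacity exceeds the trend. Under symmetric unimodal disturbances, the same loop is the slowest at every horizon. Under proportional correction and centered disturbances of finite variance, the worst-case relaxation time has order $a^2/\sigma^2+1/(\lambda p)$. These are statements about a whole class, and an individual pool may do better. Outside the symmetric unimodal case, we have not identified the slowest loop or the optimal constants.

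\end{document}
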